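# Optimal MST-based clustering under weight-differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the clustering of the $n$ nodes of a public graph whose edge weights are private, when one individual may change every weight by one unit. The established method releases a private minimum spanning tree (MST) and then cuts it. Even the optimal private tree has an error of order $\sqrt n/\epsilon$ per edge. We show that clustering need not pay this price.

First, we determine the accuracy of private single-linkage clustering on every graph and around every weight function. Up to logarithmic factors, a cut of tolerance $\sigma$ is possible exactly when at most $(\epsilon\sigma)^2$ MST edges have their weight within $\sigma$ of the cutting level. Second, we release a whole dendrogram with error $\tilde O(\sqrt k/\epsilon)$ above the level where $k$ clusters remain, for all $k$ at once. Third, with no assumption on the weights, maximum-spacing $k$-clustering has optimal error $\tilde\Theta(\sqrt k/\epsilon)$. For fixed $k$ and a wide range of $\delta$ we obtain the exact order,
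$$\Theta\left(\frac{\log n\,\log(1/\delta)}{\epsilon\,\log\log(1/\delta)}\right).$$
We also optimize the validity index of DBMSTClu privately, without knowing the number of clusters.

## Introduction

Cutting the heavy edges of a minimum spanning tree is a classical way to find clusters of arbitrary shape. When the weights are counts over a population, one individual can affect all of them. Pinot [Pin18] formalized this situation as $\ell_\infty$-weight-differential privacy, adapting the $\ell_1$ model of Sealfon [Sea16]. He gave the algorithm PAMST for releasing a tree and used its output for clustering. He left two tasks for future work: proving accuracy guarantees for the clusters, and finding an *In-processing* method, which produces the clusters directly.

The tree problem is now well understood. Its optimal total error is $\Theta(n^2\log n/\epsilon)$ under pure privacy [HT24] and $\tilde\Theta(n^{3/2}/\epsilon)$ under approximate privacy [PRWZ25]. See [IPR26] for the $\ell_1$ model, including lower bounds for Dasgupta's clustering cost. Sufficient conditions for recovering clusters from a private tree appear in [PMY+18].

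To our knowledge, the best general guarantee for the clusters is the one inherited from the tree, $\tilde O(\sqrt n/\epsilon)$ at every level. Propose-test-release [DL09] does better when the whole partition is stable, but a single borderline node defeats it.

We show that the cost of privacy is governed by the number of merges that are in doubt. Our main algorithm privately finds these merges and forces them to happen early. This opens a gap in the dendrogram, after which the labels of all $n$ nodes can be released together.

Chapter 1 sets the framework and the tools. Chapter 2 presents the algorithm and proves that it is nearly optimal on every instance. Chapter 3 treats dendrograms, maximum spacing and the validity index, and compares the bounds.

# Chapter 1. Weight-differential privacy and dendrograms

This chapter fixes the notation and proves two lemmas, one for upper bounds and one for lower bounds. Both adapt known arguments.

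## 1.1 Framework

Let $(V,E)$ be a public connected simple graph with $n\ge4$ nodes, and let $w:E\to\mathbb R$ be private.

**Definition 1.1 (Weight-differential privacy).** Two weight functions are *neighbors* if $\|w-w'\|_\infty\le1$. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-*private* if, for all neighbors and all events $S$,
$$\mathbb P[\mathcal A(w)\in S]\le e^\epsilon\,\mathbb P[\mathcal A(w')\in S]+\delta .$$

The radius in [Pin18] is $1/2$, which only rescales the weights. In all theorems, $0<\epsilon\le1$ and $0<\delta\le\epsilon/n$. We write $L=\ln(1/\delta)$, so $L\ge\ln n$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $L$.

**Definition 1.2 (Dendrogram).** Let $P(t)$ be the partition of $V$ into the components formed by the edges of weight at most $t$, and let $C_v(t)$ be the part containing $v$. A *cluster* is a part of some $P(t)$. For $x\ne y$, let $u(x,y)$ be the least $t$ such that $y\in C_x(t)$. The *merge heights* $t_1\ge\dots\ge t_{n-1}$ are the weights of an MST, so that
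$$|P(t)|=1+\#\{i:t_i>t\}.$$
We set $t_n=-\infty$.

We write $Q\preceq Q'$ when the partition $Q$ refines $Q'$. A *link* is a public pair of nodes treated as an edge of weight $-\infty$. For a set $F$ of links, $P_F$ and $u_F$ are defined as above in the augmented graph. Its merge heights are the finite points where $|P_F(\cdot)|$ drops, counted with multiplicity.

For neighbors $w,w'$, comparing the sets of edges below each level gives
$$P^{w'}_F(t-1)\preceq P^{w}_F(t)\preceq P^{w'}_F(t+1).\tag{1}$$
Hence the finite values of $u_F(x,y)$ and $t_k$ have sensitivity 1. This is the usual stability of single linkage [CM10].

## 1.2 Selection with a margin

**Definition 1.3 (Test).** A *test* on a finite public set of candidates specifies, for each $w$ and $\rho\ge0$, which candidates *pass with margin $\rho$*. It must satisfy two conditions.

- Passing with margin $\rho$ implies passing with every smaller margin.
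- Passing with margin $\rho+1$ at $w$ implies passing with margin $\rho$ at every neighbor of $w$.

The test is *$N$-sparse* if, for every $w$, at most $N$ candidates pass with margin 0.

The next lemma is a sparse form of the Exponential mechanism [MT07], in the spirit of [BNS13, GKM20].

**Lemma 1.1 (Select).** One can make $m$ adaptive calls to a procedure Select, on $N$-sparse tests, so that the whole sequence is $(\epsilon,\delta)$-private and the following holds for some
$$\theta=O\left(\epsilon^{-1}\min\left\{m,\sqrt{m\ln(2/\delta)}\right\}\ln\frac{2Nm}{\delta}\right).$$

1. Each call always returns either $\bot$ or a candidate that passes with margin 0.
2. With probability at least $1-\delta/2$, no call returns $\bot$ while some candidate passes with margin $\theta$.

**Proof.** Let $\delta_0=\delta/(2m)$, and let $\epsilon_0$ be the larger of $\epsilon/m$ and $\epsilon/\sqrt{8m\ln(2/\delta)}$. By basic or advanced composition [DRV10], it suffices to make each call $(\epsilon_0,\delta_0)$-private.

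Put $\theta=(2/\epsilon_0)\ln(N/\delta_0^2)$. Let $q_w(r)$ be the supremum of the margins in $[0,\theta]$ with which $r$ passes, or 0 if there is none. This score has sensitivity 1. With $\kappa=e^{\epsilon_0/2}$, give each candidate the weight $a_w(r)=\kappa^{q_w(r)}-1$, and give $\bot$ the weight $K=N/\delta_0$. Select samples proportionally to these weights, whose total we denote by $Z_w$.

Claim 1 is immediate. If some score equals $\theta$, then $\bot$ has probability at most $K\kappa^{-\theta}=\delta_0$, which gives claim 2.

For neighbors, $a_w(r)\le\kappa\,a_{w'}(r)+\kappa-1$, and at most $N$ candidates have $a_w(r)>0$. Thus every set $S$ of outputs satisfies
$$a_w(S)\le\kappa\,a_{w'}(S)+(\kappa-1)N.$$
Applied to the candidates with $w$ and $w'$ exchanged, this gives $Z_{w'}\le K+\kappa(Z_w-K)+(\kappa-1)N\le\kappa Z_w$. Since $\kappa\le2$,
$$\frac{a_w(S)}{Z_w}\le\kappa^2\,\frac{a_{w'}(S)}{Z_{w'}}+\delta_0 .\qquad\blacksquare$$

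Select only needs to enumerate the candidates that pass with margin 0.

## 1.3 A fingerprinting lemma

The correlation argument of [BUV14, DSS+15] takes a short form for $\ell_\infty$ neighbors. Write $\operatorname{osc}f=\max f-\min f$.

**Lemma 1.2.** Let $T\ge1$ and $1\le h\le n$ be integers, and let $M:\{0,\dots,T\}^h\to\{0,1\}^h$ be $(\epsilon,\delta)$-private. Let $x=z+b$, where $z\in\{0,\dots,T-1\}^h$ and $b\in\{0,1\}^h$ are independent and uniform. Put $f_i(a)=\mathbb E[M_i(x)\mid x_i=a]$. Then
$$\sum_{i=1}^h\operatorname{osc}f_i\le8\epsilon T\sqrt h .$$
In particular, if $f_i(T)-f_i(0)\ge1/3$ for all $i$, then $T\ge\sqrt h/(24\epsilon)$.

**Proof.** Let $s_i(a)$ be the sign of $f_i(a+1)-f_i(a)$, and let $S(y)=\sum_i s_i(z_i)(2b_i-1)y_i$. Conditioning on $(z_i,b_i)$ in the $i$-th term gives
$$\mathbb E\,S(M(z+b))=\frac1{2T}\sum_i\sum_{a=0}^{T-1}|f_i(a+1)-f_i(a)|\ge\frac1{2T}\sum_i\operatorname{osc}f_i .$$
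The vector $b$ is independent of $(z,M(z))$. Hence $\mathbb E\,S(M(z))=0$ and $\mathbb E|S(M(z))|\le\sqrt h$.

For fixed $z$ and $b$, the inputs $z$ and $z+b$ are neighbors, and $|S|\le h$. Applying privacy to the positive and negative parts of $S$ and averaging,
$$\mathbb E\,S(M(z+b))\le(e^\epsilon-1)\sqrt h+2\delta h\le4\epsilon\sqrt h .\qquad\blacksquare$$

# Chapter 2. Private single-linkage clustering

This chapter treats the basic MST-based method, which removes every tree edge heavier than a public level $\tau$.

**Definition 2.1 (Tolerance).** A partition $Q$ is a *cut at level $\tau$ with tolerance $\sigma$* if
$$P(\tau)\preceq Q\preceq P(\tau+\sigma).$$
We denote by $h_w(\tau,\sigma)$ the number of merge heights in $(\tau-\sigma,\tau+\sigma)$.

## 2.1 The PullDown algorithm

> **Algorithm 1.** PullDown$(w,\tau,\sigma,h)$
>
> 1. Set $F\leftarrow\emptyset$.
> 2. Repeat $h$ times: call Select on $E$, where an edge $xy$ passes with margin $\rho$ if $|u_F(x,y)-\tau|<\sigma-\rho$. If an edge is returned, add it to $F$ as a link.
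> 3. Call Select on the partitions of $V$, where $Q$ passes with margin $\rho$ if $P_F(\tau-\rho)=P_F(\tau+\rho)=Q$. Return the result.

Like PAMST, step 2 selects edges one at a time, but it only visits the doubtful merges. Step 3 is a form of propose-test-release.

**Proposition 2.1.** Let $\theta$ be given by Lemma 1.1 for $m=h+1$ and $N=n^2$. PullDown is $(\epsilon,\delta)$-private, and it always returns either $\bot$ or a cut at level $\tau$ with tolerance $\sigma$. If $\sigma>2\theta$ and $h_w(\tau,\sigma)\le h$, it returns $\bot$ with probability at most $\delta$.

**Proof.** By (1), both steps use tests in the sense of Definition 1.3. The first is $n^2$-sparse and the second is 1-sparse. The set $F$ depends only on earlier outputs, so privacy follows from Lemma 1.1.

Suppose that we add a link $xy$ with $u_F(x,y)=t$. The partition $P_F(s)$ is unchanged for $s\ge t$, and it loses exactly one part for $s<t$. So the link deletes one copy of $t$ from the merge heights and leaves all the others in place.

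Every selected edge has $t\in(\tau-\sigma,\tau+\sigma)$. Hence $P_F(\tau+\sigma)=P(\tau+\sigma)$ throughout. Step 3 can only return $\bot$ or $P_F(\tau)$, and
$$P(\tau)\preceq P_F(\tau)\preceq P(\tau+\sigma).$$

Now assume the two hypotheses and the event in claim 2 of Lemma 1.1. We show that no merge height remains in $[\tau-\theta,\tau+\theta]$ after step 2. If all $h$ calls return an edge, they delete every merge height in $(\tau-\sigma,\tau+\sigma)$. Otherwise, consider a call that returns $\bot$. Each merge height equals $u_F(x,y)$ for some edge $xy$. If it lay in $[\tau-\theta,\tau+\theta]$, that edge would pass with margin $\theta$. So the interval is already free of merge heights, and later links create none.

Consequently $P_F(\tau)$ passes with margin $\theta$, and step 3 returns it. $\blacksquare$

The analyst does not need to know $h$ or $\sigma$. From now on, put
$$\lambda=C_0\,L^{3/2}\ln n/\epsilon,$$
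where $C_0$ is a sufficiently large absolute constant.

**Theorem 2.1.** There is a polynomial-time $(\epsilon,\delta)$-private algorithm that, given $\tau$, returns a number $\hat\sigma\le\infty$ and a cut at level $\tau$ with tolerance $\hat\sigma$. For every $w$ and every $\sigma$ such that
$$\sigma\ge2\lambda\sqrt{\max\{1,h_w(\tau,\sigma)\}},$$
one has $\hat\sigma\le\sigma$ with probability at least $1-\delta$.

**Proof.** Run PullDown with $h_j=4^j$ and $\sigma_j=2^j\lambda$ for $j=0,\dots,\lceil\log_4n\rceil$, sharing $\epsilon$ and $\delta$ equally among the runs. The threshold of run $j$ is $O(2^jL^{3/2}\ln n/\epsilon)$, which is less than $\sigma_j/2$ for large $C_0$. Return the first partition obtained, together with its $\sigma_j$. If there is none, return $\{V\}$ and $\infty$.

Given $\sigma$, take the least $j\ge0$ with $4^j\ge h_w(\tau,\sigma)$. Then $\sigma_j\le\sigma$, so $h_w(\tau,\sigma_j)\le h_j$. Proposition 2.1 applies to this run. $\blacksquare$

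## 2.2 A lower bound on every instance

The same condition is necessary, up to the logarithmic factors. This holds even for an algorithm designed for one graph and one small neighborhood of weights.

**Theorem 2.2.** Fix any graph, any $w$ and $\tau$, and any $\sigma>0$. Suppose that an $(\epsilon,\delta)$-private algorithm returns a cut at level $\tau$ with tolerance $\sigma$, with probability at least $2/3$, on every input $w'$ with $\|w'-w\|_\infty\le2\sigma+1$. Then
$$\sigma+1\ge\frac{\sqrt{h_w(\tau,\sigma)}}{24\epsilon}.$$

**Proof.** Fix an MST of $w$, and let $e_1,\dots,e_h$ be its edges with weight in $(\tau-\sigma,\tau+\sigma)$. We may assume $h\ge1$. Put $T=\lfloor\sigma\rfloor+1$.

For $x\in\{0,\dots,T\}^h$, define $w_x$ as follows. The edge $e_i$ gets weight $\tau+x_i$, the other tree edges are unchanged, and every non-tree edge is raised by $2\sigma$. Then $\|w_x-w\|_\infty\le2\sigma+1$, and neighboring vectors $x$ give neighboring weights.

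If $x_i=0$, the endpoints of $e_i$ are together at level $\tau$. Suppose that $x_i=T$, and consider the two sides of the tree obtained by removing $e_i$. Every other edge between them is a non-tree edge whose original weight is at least $w(e_i)>\tau-\sigma$. So all edges between the two sides now weigh more than $\tau+\sigma$, and the endpoints of $e_i$ are apart at that level.

Let $M_i(x)$ indicate that the algorithm, run on $w_x$, separates the endpoints of $e_i$. Then $f_i(0)\le1/3$ and $f_i(T)\ge2/3$. Lemma 1.2 concludes. $\blacksquare$

## 2.3 Well-separated clusters with outliers

We can now say how far apart clusters must be for private recovery to be possible.

**Definition 2.2.** An instance is *$(\Delta,h)$-separated*, with $\Delta>0$, if all but at most $h$ nodes are covered by disjoint *cores* such that each core lies in one part of $P(0)$, and $u(x,y)\ge\Delta$ whenever $x$ and $y$ belong to different cores.

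**Theorem 2.3.** Let $h\ge1$.

1. If $\Delta\ge6\lambda\sqrt h$, the algorithm of Theorem 2.1 with $\tau=\Delta/2$ keeps each core whole and puts different cores in different parts, with probability at least $1-\delta$. The number of cores is arbitrary.
2. Let the graph be complete, with $n\ge36$ and $h\le n/4$. Suppose that an $(\epsilon,\delta)$-private algorithm outputs a bipartition which, on every $(\Delta,h)$-separated instance with two cores, misplaces at most $n/100$ core nodes with probability at least $0.9$. Then $\lceil2\Delta\rceil\ge\sqrt h/(24\epsilon)$.

Thus outliers have a cost even when their labels are ignored and the cores are only wanted approximately.

**Proof.** For part 1, suppose that there are $k$ cores. Then $|P(0)|\le k+h$ and $|P(5\Delta/6)|\ge k$, so $h_w(\Delta/2,\Delta/3)\le h$. Apply Theorem 2.1 with $\sigma=\Delta/3$.

For part 2, we use the padding-and-permuting idea of [PTU24]. Put $T=\lceil2\Delta\rceil$ and fix two nodes $a,b$. Every other node $v$ receives a value $x_v\in\{0,\dots,T\}$. Set $w(av)=x_v$ and $w(bv)=T-x_v$, and give all other edges weight $T$.

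Let $h$ of the values be the input of Lemma 1.2. Fix the remaining ones so that at least $n/3$ equal 0, at least $n/3$ equal $T$, and none lies in between. One core consists of $a$ and the nodes of value 0, and the other of $b$ and the nodes of value $T$. No path of edges lighter than $T/2$ joins them, so the instance is $(\Delta,h)$-separated.

Permute the nodes other than $a,b$ uniformly at random, run the algorithm, and undo the permutation. Call *side 0* the side that holds most of the fixed nodes of value 0. Let $M_i$ indicate that the $i$-th variable node is on the other side. This map is private.

When the algorithm succeeds, side 0 is correctly identified. Given the permuted input and the output, a node of value 0 or $T$ is uniformly placed among at least $n/3$ nodes of the same value. It is therefore misclassified with probability at most $0.1+0.03$. Hence $f_i(T)-f_i(0)\ge1/3$, and Lemma 1.2 concludes. $\blacksquare$

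**Remark.** Allowing $\delta>0$ is essential. On the complete graph, give weight $\Delta$ to the edges across a bipartition and 0 to the others. These $2^{n-1}-1$ instances all lie within distance $\Delta$ of the zero function. The packing argument of [HT10] then shows that exact recovery under pure privacy needs $\lceil\Delta\rceil=\Omega(n/\epsilon)$, even without outliers.

# Chapter 3. Application to private node clustering

In this chapter no cutting level is given, and no separation is assumed.

## 3.1 Releasing the dendrogram

**Theorem 3.1.** There is a polynomial-time $(\epsilon,\delta)$-private algorithm that returns a dendrogram on $V$, with heights $\tilde u$, such that with probability at least $1-\delta$,
$$u(x,y)\le\tilde u(x,y)\le\max\{u(x,y),t_k\}+6\lambda\sqrt k$$
for all $x\ne y$ and all $1\le k\le n$.

The case $k=n$ is the uniform bound that a private tree provides. For small $k$, the top of the dendrogram has polylogarithmic error, with all its nodes labeled.

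**Proof.** Let $k$ range over $n$ and the powers of two below $n$, and put $\sigma=\lambda\sqrt k$. Share the privacy budget and the failure probability equally among the following steps, over all these values of $k$.

*Step 1.* Release $\tau=t_k+2\sigma$ plus Laplace noise. For large $C_0$ we may assume that the noise is at most $\sigma$ in absolute value. Then $\tau-\sigma\ge t_k$, so $h_w(\tau,\sigma)<k$.

*Step 2.* Run PullDown$(w,\tau,\sigma,k)$. It returns a partition $Q$ with $P(\tau)\preceq Q\preceq P(\tau+\sigma)$, which has at most $k$ parts. If it returns $\bot$ or more than $k$ parts, skip this $k$. For $k=n$, omit the first two steps, let $Q$ consist of singletons, and put $\tau=-\infty$.

*Step 3.* Let $F$ link the nodes within each part of $Q$, and run a private version of Kruskal's algorithm from these parts. In each of fewer than $k$ rounds, the Exponential mechanism picks an edge between two current components, and the Laplace mechanism releases its weight. By advanced composition, all errors are $O(\sqrt k\,L^{3/2}\ln n/\epsilon)$ with the required probability. So we may assume that each chosen edge is within $\sigma$ of the lightest available edge, and that each released weight is within $\sigma$ of the true one.

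Let $\beta(x,y)$ be the largest released weight on the path between the parts of $x$ and $y$ in the resulting tree, or $-\infty$ if they share a part. As long as $x$ and $y$ are disconnected, some available edge weighs at most $u_F(x,y)$. So every edge chosen until they are joined weighs at most $u_F(x,y)+\sigma$. Conversely, the path contains an edge of weight at least $u_F(x,y)$. Therefore
$$u_F-\sigma\le\beta\le u_F+2\sigma.$$

Since $Q\preceq P(\tau+\sigma)$, we have $\max\{u_F,\tau+\sigma\}=\max\{u,\tau+\sigma\}$. The released function $U_k=\max\{\beta,\tau\}+\sigma$ thus satisfies
$$u\le U_k\le\max\{u,t_k\}+4\sigma.$$

Let $\tilde u$ be the single-linkage heights of the complete graph weighted by $\min_kU_k$. Then $\tilde u\le\min_kU_k$. Also $\tilde u\ge u$, because $u(x,z)\le\max\{u(x,y),u(y,z)\}$. Rounding an arbitrary $k$ up to the next value used costs a factor $\sqrt2$, and $4\sqrt2<6$. $\blacksquare$

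## 3.2 Maximum-spacing clustering

The *spacing* of a partition is the least weight of an edge between two different parts. Among partitions into $k\ge2$ parts, the largest spacing is $t_{k-1}$. It is attained by removing the $k-1$ heaviest MST edges. The *error* of a $k$-partition is $t_{k-1}$ minus its spacing.

Theorem 3.1 does not solve this problem, since almost all merges may occur just below $t_{k-1}$. However, a cluster cannot keep splitting into many pieces as the level decreases. Some region slightly lower in the dendrogram must be simple enough to release.

**Theorem 3.2.** Let $B=\lceil L\rceil$ and $2\le k\le n$. There is an $(\epsilon,\delta)$-private algorithm whose error, on every graph and every $w$, is with probability at least $1-\delta$
$$O\left(\frac{\min\{k,\sqrt{kL}\}\,L}{\epsilon}\left\lceil\frac{\ln n}{\ln B}\right\rceil\right).$$
It runs in time polynomial in $n$ and $1/\delta$.

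**Proof.** With half of the budget, use a shifted Laplace mechanism to release $s_0$ such that, with probability at least $1-\delta/2$,
$$t_{k-1}-O(L/\epsilon)\le s_0<t_{k-1}.$$
Then $P(s_0)$ has at least $k$ parts.

Put $J=\lceil\ln n/\ln B\rceil$. Let $\theta$ be given by Lemma 1.1 for the remaining budget, with $m=k-1$ and $N=nJ2^B$. Thus $\theta=O(\min\{k,\sqrt{kL}\}L/\epsilon)$. Put $s_j=s_0-4j\theta$.

We claim that every part of $P(s_0)$ contains a cluster $C_v(s_j)$, with $0\le j<J$, that splits into at most $B$ parts of $P(s_{j+1})$. Otherwise we could pass $J$ times to the smallest piece, dividing the size by more than $B$ each time. This would leave fewer than $n/B^J\le1$ nodes.

We call Select $k-1$ times. The candidates are the triples $(S,v,j)$ with $v\in S\subseteq V$ and $0\le j<J$, where $S$ is disjoint from the sets already selected. A triple passes with margin $\rho$ if:

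- (a) $S$ is a union of parts of $P(s_j-3\theta+\rho)$;
- (b) $S\subseteq C_v(s_j-\theta-\rho)$;
- (c) $C_v(s_j-\theta+\rho)$ meets at most $B$ parts of $P(s_j-3\theta-\rho)$.

Each condition becomes stronger as $\rho$ grows. By (1), each one carries over to a neighbor with the loss of one unit of margin. At margin 0, the set $S$ is a union of some of at most $B$ parts determined by $(v,j)$. So this is an $N$-sparse test.

By (b), every selected set lies inside one part of $P(s_0)$. At each call, some part of $P(s_0)$ is therefore untouched. The claim provides a pair $(v,j)$ in that part, and the triple $(C_v(s_j-2\theta),v,j)$ passes with margin $\theta$. Hence all calls succeed with probability at least $1-\delta/2$.

Return the $k-1$ selected sets and the complement of their union, which is nonempty. If a step fails, return an arbitrary $k$-partition. By (a), every edge leaving a selected set weighs more than $s_0-4J\theta$, which gives the error bound. The running time follows from $2^B\le2/\delta$. $\blacksquare$

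Taking $B=2$ in the same proof gives time polynomial in $n$, with a further factor $O(\log L)$ in the error.

The next theorem shows that the factor $\sqrt k$ is necessary and that, for fixed $k$, the logarithms are exactly right.

**Theorem 3.3.** Suppose that an $(\epsilon,\delta)$-private algorithm has error at most $\alpha$ with probability at least $3/4$ on every weighted graph with $n$ nodes.

1. If $n\ge2k-1$, then $2\alpha+1\ge\sqrt{k-1}/(64\epsilon)$.
2. If $\delta\le(\epsilon/n)^4$ and $k\le B\le\sqrt n$, where $B=\lceil L\rceil$, then $\alpha=\Omega\big(L\ln n/(\epsilon\ln L)\big)$.

**Proof of part 1.** Put $h=k-1$ and $T=\lfloor2\alpha\rfloor+1$. Take a star with $h$ pairs of leaves, the $i$-th pair having weights $x_i$ and $T-x_i$. Any remaining leaves have weight 0. The optimal spacing is at least $T/2>\alpha$, so a successful output cuts no edge of weight 0.

Let $M_i^+$ and $M_i^-$ indicate that the respective leaves of pair $i$ are separated from the center. With the notation of Lemma 1.2, $f_i^+(0)\le1/4$ and $f_i^-(T)\le1/4$. A successful output separates at least $h$ paired leaves, so $\sum_i\mathbb E(M_i^++M_i^-)\ge3h/4$. Since the maximum of $f_i^\pm$ is at least $\mathbb E M_i^\pm$, two applications of the lemma give
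$$\frac h4\le\sum_i\left(\operatorname{osc}f_i^++\operatorname{osc}f_i^-\right)\le16\epsilon T\sqrt h .\qquad\blacksquare$$

**Proof of part 2.** We apply a packing argument at every level of a random hierarchy. Put $H=\lfloor\ln n/\ln B\rfloor\ge2$ and $W=\lfloor L/(2\epsilon)\rfloor$. The hypotheses give $B\ge6$ and $W\ge2$.

Fix a partition $\Pi_0$ of $V$ into $B^H$ nonempty parts. Choose uniformly a chain
$$\Pi_0\preceq\Pi_1\preceq\dots\preceq\Pi_H=\{V\}$$
in which every part is the union of exactly $B$ parts of the preceding partition. On the complete graph, let $w(xy)=iW$, where $i$ is the first index at which $x$ and $y$ share a part. The optimal spacing is $HW$, because $k\le B$.

Let $S$ be the output part containing a fixed node. For $1\le i<H$, let $A_i$ be the event that $S$ is a union of parts of $\Pi_i$ but not of $\Pi_{i+1}$.

Condition on all the partitions except $\Pi_i$. Let $w'$ be obtained by drawing $\Pi_i$ again, independently. Then $\|w-w'\|_\infty\le W$, and the set $S'$ output on $w'$ is independent of $\Pi_i$.

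Suppose that $S'$ splits a part of $\Pi_{i+1}$. That part consists of $B^2$ parts of $\Pi_{i-1}$, which $\Pi_i$ groups uniformly at random. For $S'$ to be a union of parts of $\Pi_i$, it must consist there of exactly $aB$ of them, for some $1\le a<B$. The grouping then respects $S'$ with probability
$$\binom Ba\Big/\binom{B^2}{aB}\le\binom Ba^{1-B}\le B^{1-B}\le e^{-B}\le\delta .$$
Group privacy over $W$ steps, applied for each pair $(w,w')$ and averaged, gives
$$\mathbb P[A_i]\le e^{\epsilon W}(\delta+W\delta)\le\frac{L\sqrt\delta}{\epsilon}\le\frac{1.5}{n}.$$
The last step uses $L\delta^{1/4}\le4/e$ and $\delta^{1/4}\le\epsilon/n$.

With probability at least $1/2$, no $A_i$ occurs. Since $S$ is not a union of parts of $\Pi_H$, it is then not a union of parts of $\Pi_1$. The spacing is thus at most $W$, and $\alpha\ge(H-1)W$. $\blacksquare$

## 3.3 In-processing for the validity index

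The method DBMSTClu [MCGA17], used in [Pin18], is guided by a validity index. In this section the weights are nonnegative. For $2\le|S|<n$, let $\mathrm{DISP}(S)$ be the largest value of $u$ on $S$, and let $\mathrm{SEP}(S)$ be the least weight of an edge leaving $S$. For a family $\Pi$ of disjoint sets of this kind, put
$$\mathrm{Val}(S)=\frac{\mathrm{SEP}(S)-\mathrm{DISP}(S)}{\max\{\mathrm{SEP}(S),\mathrm{DISP}(S)\}},\qquad \mathrm{DBCVI}(\Pi)=\sum_{S\in\Pi}\frac{|S|}{n}\,\mathrm{Val}(S).$$
Uncovered nodes are reported as noise and contribute 0. We exclude singletons, which would make the global optimum trivial if they were given dispersion 0.

**Theorem 3.4.** There is a polynomial-time $(\epsilon,\delta)$-private algorithm that returns a family $\hat\Pi$ of disjoint clusters with the following property, with probability at least $1-\delta$. For every $k$ and $\Delta>0$, and every family $\Pi$ of $k$ disjoint sets of separation at least $\Delta$,
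$$\mathrm{DBCVI}(\hat\Pi)\ge\mathrm{DBCVI}(\Pi)-O\left(\frac{\sqrt k\,L^2\ln^{3/2}n}{\epsilon\Delta}\right)-\frac1n .$$

**Proof.** Put
$$\mathrm{Val}_\rho(S)=1-\frac{\mathrm{DISP}(S)+\rho}{\mathrm{SEP}(S)-\rho}$$
when $\mathrm{DISP}(S)+\rho<\mathrm{SEP}(S)-\rho$, and $\mathrm{Val}_\rho(S)=0$ otherwise. This quantity does not increase with $\rho$. Its value for $\rho+1$ at $w$ is at most its value for $\rho$ at any neighbor. It is positive only if $S$ is a cluster.

*The algorithm.* We keep a public list of clusters, each with a public value at most $|S|\mathrm{Val}(S)$. We process the size classes $(s,2s]$ for $s=1,2,4,\dots$ below $n$. At the start of a class, let $y(S)$ be the largest total value of disjoint listed clusters inside $S$.

Sample $\lceil(n/s)\ln(4n/\delta)\rceil$ uniform nodes. For a sampled node $v$ and a target $g>0$, consider the sets $S\ni v$ in the size class, with $S\neq V$. Such a set passes with margin $\rho$ if
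$$|S|\,\mathrm{Val}_\rho(S)\ge y(S)+g.$$
This is an $n$-sparse test. Use Select in a binary search over $g\in\{0,\frac1n,\dots,n+1\}$, treating 0 as a success and $n+1$ as a failure. The search ends with a success at some $g_v$ and a failure at $g_v+1/n$. If $g_v>0$, list the set $S_v$ returned at $g_v$, with value $y(S_v)+g_v$. After the last class, output the disjoint listed family of largest total value.

Share the budget equally among the classes. A class makes $O((n/s)L\ln n)$ calls, so its threshold is
$$\theta_s=O\big(\sqrt{n/s}\;L^2\ln^{3/2}n/\epsilon\big).$$

*Accuracy.* There are fewer than $2n$ clusters. So with probability at least $1-\delta$, every cluster of each class contains a node sampled for that class, and claim 2 of Lemma 1.1 holds throughout. For a cluster $C\ne V$ of the class $(s,2s]$, put $\psi(C)=|C|\mathrm{Val}_{\theta_s}(C)-1/n$. If $v\in C$ is sampled, the failure at $g_v+1/n$ gives
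$$\psi(C)\le y(C)+g_v.\tag{2}$$

Call the maximal clusters of size at most $s$ the *$s$-blocks*. They partition $V$. We show by induction that, at the start of class $s$, the value $y(K)$ of every $s$-block $K$ is at least the total $\psi$ of any disjoint clusters of size at least 2 inside $K$, excluding $V$ itself. This is trivial for $s=1$.

Every previously listed cluster lies in one $s$-block, so $y$ is additive over $s$-blocks. Every cluster larger than $s$ is a union of $s$-blocks. Now take a $2s$-block $K$ and a disjoint family inside it. At most one member $C$ has size greater than $s$. If there is none, the induction hypothesis suffices.

Otherwise, the other members have total $\psi$ at most $y(K\setminus C)$. By (2), the whole family has total at most $y(K)+g_v$, for a sampled $v\in C$. If $g_v>0$, then $S_v\subseteq K$ by maximality of $K$. The new list therefore achieves
$$y(K\setminus S_v)+y(S_v)+g_v=y(K)+g_v$$
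inside $K$. This completes the induction.

At the end the only block is $V$. Hence $n\,\mathrm{DBCVI}(\hat\Pi)$ is at least the total $\psi$ of the members of $\Pi$ that are clusters. The other members have nonpositive validity. Finally, $\mathrm{Val}_\theta(C)\ge\mathrm{Val}(C)-2\theta/\Delta$, and
$$\sum_{C\in\Pi}\frac{|C|}n\sqrt{\frac n{|C|}}\le\sqrt k$$
by the Cauchy–Schwarz inequality. The rounding terms add up to $k/n^2\le1/n$. $\blacksquare$

## 3.4 Bounds comparison and discussion

The table omits the factor $1/\epsilon$ and powers of $L$.

| Task | Through a private tree | This paper | Lower bound |
|---|---|---|---|
| Cut with $h\ge1$ doubtful merges | $\sqrt n$ | $\sqrt h$ | $\sqrt h$, around every instance |
| Separation needed with $h\ge1$ outliers | $\sqrt n$ | $\sqrt h$ | $\sqrt h$ |
| Dendrogram above $t_k$ | $\sqrt n$ | $\sqrt k$ | $\sqrt k$ |
| Maximum spacing with $k$ parts | $\sqrt n$ | $\sqrt k$ | $\sqrt k$ |
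| Validity index, against $k$ clusters | $\sqrt n/\Delta$ | $\sqrt k/\Delta+1/n$ | none proved here |

The lower bound in the third row is Lemma 1.2 applied to a star in which $k-1$ leaves have weights $x_i$ and the others have weight 0.

These results do not contradict the lower bounds for trees. A tree must report which light edges hold each cluster together, while a partition can leave them undisclosed.

Three limits should be noted. Theorems 2.1 and 2.2 match up to a polylogarithmic change of $\epsilon$, which can change the best tolerance substantially when the merge heights are very concentrated. Theorems 3.2 and 3.3 match up to constants only for fixed $k$. Theorem 3.4 competes with the optimum of the validity index, allowing noise nodes, and does not reproduce the greedy steps of DBMSTClu.

## Conclusion

Under $\ell_\infty$-weight-differential privacy, the accuracy of MST-based clustering is governed by the number of doubtful merges, or by the number of clusters requested. The number of nodes enters only through logarithms. For a fixed number of clusters, In-processing reduces the error from order $\sqrt n$ to polylogarithmic, which confirms for clustering the expectation expressed in [Pin18]. It remains open to find the exact logarithmic factors when $h$ or $k$ grows, and to obtain similar characterizations for average and complete linkage, where the stability property (1) fails.
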